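\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}\ }
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\title{Exact and Self-Stabilizing Implementation of Neural Networks through Reaction Networks: Circuit Design and Convergence Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A biochemical circuit that trains a neural network usually runs its modules in turn under an oscillator. Fan, Zhang, Gao and Dochain proved exponential convergence for the separate modules of such a circuit. The assembled circuit, however, retains a realization error and needs prescribed initial concentrations. This article removes both restrictions. For every Sigmoid fully connected neural network (FCNN) we construct one autonomous bimolecular mass action system of linear size, clock included. Its concentrations stay bounded, and its output converges to the exact result of mini-batch gradient descent with error $O(e^{-\gamma t/(M+1)})$. Here $M$ is the iteration at which training stops, which need not be known in advance, and $\gamma>0$ is an absolute constant. Apart from the inputs, the initial concentrations are arbitrary, provided that three clock variables are nonzero. We also prove that no mass action system with bounded solutions can achieve such exactness from all nonnegative initial states.
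\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{molecular} circuit placed in a cell has to work without an operator. Nobody is there to start its stages in order, to stop it at the right moment, or to wash out the residue of an earlier computation. These demands are severe for circuits that learn, since each step of training inherits the errors of all previous steps.

Chemical reaction networks (CRNs) with mass action kinetics are a natural language for such circuits. They can be approximated by DNA strand displacement \cite{ssw}, and they can compute every computable real function from a prescribed initial state \cite{fages}. Arithmetic can be done at a speed independent of the inputs \cite{aj}. Recent work treats convergence rates of modules \cite{rate}, their parallel composition \cite{iss}, and the approximation of operators to a preassigned accuracy \cite{briat}.

Neural networks have been programmed in this language, both with fixed weights \cite{ajd} and with learning \cite{al,nr}; see \cite{kumar} for linear regression. Our starting point is the design of Fan, Zhang, Gao and Dochain \cite{part1}, which covers sample assignment, feedforward propagation, the stopping test and mini-batch gradient descent (MBGD). Its main results, Theorems 3 and 7 there, give exponential convergence of the feedforward and learning modules, each phase being started from the limit of the preceding one. The sequel \cite{part2} bounds the error caused by phases of finite length, with modules inactive outside their phases. The clock-free design of \cite{kk} is analyzed to leading order in a small parameter on compact time intervals.

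Three limitations remain. First, these results do not show that the assembled system converges to the result of training. The bound of \cite{part2} is positive for every fixed oscillator and accumulates over the iterations. Second, the rate depends on the data: in \cite[Lemma 1]{part1} it degenerates as the net input of a neuron tends to zero. Third, several species must start at exact concentrations. The last point reflects a real obstacle. Functions computed robustly at stable equilibria are algebraic \cite{hf} (see also \cite{fletcher}), and the Sigmoid function is not.

In this paper we prove exponential convergence for the whole system, leakage of the clock included, with zero limiting error and from almost every initial state. Section \ref{sec:design} presents the circuit. It repeats the entire training in rounds of geometrically growing length, recalibrates its neurons in each round, and finds by feedback how many iterations a round should hold. Section \ref{sec:analysis} contains the main result, Theorem \ref{thm:main}, and shows in Theorem \ref{thm:nec} that some initial states must be excluded. Section \ref{sec:app} discusses two logic gates.

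Several ingredients are borrowed. Iteration with two alternating registers goes back to Branicky \cite{branicky}; see \cite{gcb} for polynomial equations. Bournez, Gra\c{c}a and Pouly \cite{bgp} use a cycle of resetting, computing and holding to forget initial data, with time and precision supplied to the system. Obtaining the Sigmoid function from a driven logistic equation follows \cite{fages,part1}. In our setting the clock, the precision and the iteration budget must all be generated by bounded bimolecular chemistry from an unknown state, without loss of the exponential rate.

\noindent\textbf{Notations:} $\|\cdot\|$ is the largest absolute value of an entry, $\odot$ is the entrywise product, and $\ii$ is the imaginary unit. A complex variable abbreviates two real ones. Scalar functions act entrywise.

\section{Preliminaries}
This section fixes the chemical model, the training algorithm, and the translation of equations into reactions.

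\subsection{Chemical Reaction Network}
A \emph{mass action system} (MAS) consists of finitely many reactions $v_j\to v_j'$, where $v_j,v_j'\in\mathbb Z^n_{\ge0}$, with rate constants $k_j>0$. Its concentrations obey
\[
\dot x=\sum_j k_jx^{v_j}(v_j'-v_j),\qquad x\in\mathbb R^n_{\ge0}.
\]
It is \emph{bimolecular} if each reaction has at most two reactant molecules. Inputs are carried by catalysts, whose concentrations are constant. A \emph{stoichiometric compatibility class} is the intersection of $\mathbb R^n_{\ge0}$ with a translate of the span of the vectors $v_j'-v_j$.

\subsection{Fully Connected Neural Network}
Let $f(z)=1/(1+e^{-z})$. A FCNN with widths $n_0,\dots,n_L$ and weights $W=(W_1,\dots,W_L)$ maps $y^0=x$ to $\mathcal F(W,x)=y^L$ by
\[
y^j=f\big(W_j\tbinom{y^{j-1}}{1}\big),\qquad 1\le j\le L.
\]
Let $P$ be the number of weights, biases included. The real samples $(x^i,d^i)_{i=1}^p$ are split into $p/\tilde p$ consecutive batches of size $\tilde p$. The widths together with $p$ and $\tilde p$ form the \emph{architecture}.

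A training state is $X=(W,c,\vartheta)$, where the unit vector $c\in\mathbb R^{p/\tilde p}$ selects a batch and $\vartheta$ is a threshold. Let $\mathcal E_c(W)$ be half the sum of squared output errors on that batch, and let $\Pi$ be the cyclic shift. Starting from $X^0=(W^0,\mathbf e_1,\vartheta^0)$, MBGD computes
\begin{equation}\label{eq:gd}
X^{m+1}=\big(W^m-\eta\nabla\mathcal E_{c^m}(W^m),\ \Pi c^m,\ \vartheta^m+\beta\big).
\end{equation}
Let $R^m$ be the largest absolute output error of $W^m$ on batch $c^m$. Training stops at the first index $M$ with $R^M<\vartheta^M$, and $M=\infty$ if there is none. It is \emph{tie-free} if $R^m\ne\vartheta^m$ for all $m<M$. The \emph{input} consists of the samples, $W^0,\eta,\vartheta^0,\beta$, and a query point $x^0$.

\begin{remark}\label{rem:stop}
The choice $\beta=0$ gives the stopping rule of \cite{part1}. With the other inputs fixed, only countably many thresholds then produce a tie. To prescribe $M$ instead, take $\beta>2(1+\max_i\|d^i\|)$ and $\vartheta^0=(\frac12-M)\beta$. This run is tie-free for all samples, weights and learning rates.
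\end{remark}

\subsection{Implementing Quadratic Equations with CRNs}
We specify the circuit by differential equations of degree at most two. For species $A,B,Y$, a term $kab$ in $\dot y$ is produced by $A+B\xrightarrow{k}A+B+Y$, and a term $-kay$ by $A+Y\xrightarrow{k}A$. Terms of lower degree are treated alike. A variable can therefore be a single species if it divides every negative term of its equation.

All other variables, and the real inputs, use \emph{dual rail encoding} $x_i=x_i^+-x_i^-$, as in \cite{fages,part1}. Given $\dot x_i=Q_i$, expand $Q_i=Q_i^+-Q_i^-$ in the species, with nonnegative coefficients in $Q_i^\pm$, and set
\begin{equation}\label{eq:rail}
\dot x_i^\pm=Q_i^\pm-k_ax_i^+x_i^-.
\end{equation}
The annihilation term cancels in the difference. We take $k_a$ larger than four times the sum of the coefficients of any $Q_i^\pm$.

\begin{lemma}\label{lem:rail}
Suppose that, from the initial time up to time $t$, a number $R\ge1$ bounds every $|x_i|$ and every single species or input species occurring in some $Q_i$. Then $x_i^\pm(t)\le R_0+2R$, where $R_0$ is the largest initial value of a rail.
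\end{lemma}

All proofs are in the Appendix. We write $v\Leftarrow Q$ for the dual rail \emph{filter} $\dot v=Q-v$.

\section{CRNs Programming FCNNs: Circuit Design}\label{sec:design}
All reactions run at all times, so we first describe the switches and the clock that order the modules. For a signal $v$, affine in the species, and a source species $s$, the \emph{comparator} $h=\mathsf C(v,s)$ consists of three species with
\begin{equation}\label{eq:cmp}
\dot g_\pm=g_\pm(\pm v-g_\pm)+s,\qquad \dot h=g_+(1-h)-g_-h.
\end{equation}
A \emph{switch} is a two-stage arrangement of comparators,
\[
\mathsf S(v_1,\dots,v_n)=\mathsf C\Big(2-4\sum_{i=1}^n\mathsf C(-v_i,\alpha),\ \delta\Big).
\]
Its output should be $1$ when all $v_i$ are positive and $0$ when one is negative. The first stage turns a small margin into a fixed one. The second makes the leakage exponentially small.

With $\kappa=10^{-5}$, the clock is
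\begin{equation}\label{eq:clock}
\begin{gathered}
\dot\alpha=-\alpha^2,\qquad \dot\mu=\alpha-\omega\mu,\qquad \dot\delta=-\kappa\mu\delta,\\
\dot\xi=64\,\ii\alpha\xi,\qquad \dot\zeta=\ii\omega\zeta+q_P(1-\zeta).
\end{gathered}
\end{equation}
The frequency $\omega$ is defined in \eqref{eq:pace}. One turn of the slow oscillator $\xi$ is a \emph{round}, which we divide into 16 sectors. One turn of $\zeta$ performs an iteration. Put $\xi_j=\im(e^{-\ii\pi j/8}\xi)$ and define the \emph{window gates}
\begin{align*}
q_P&=\mathsf S(\xi_0,-\xi_5),& q_C&=\mathsf S(\xi_1,-\xi_2),\\
q_L&=\mathsf S(\xi_3,-\xi_4),& q_O&=\mathsf S(\xi_{13},-\xi_{14}).
\end{align*}
They respectively park $\zeta$ at $1$, clear the weights, load $X^0$, and record the output.

\subsection{Assignment Module}
The circuit holds two registers, $X=(W,c,\vartheta)$ and $X'$, of the same format. The current batch is selected by
\[
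y^0_l\Leftarrow\sum_ic_i\,x^{(i-1)\tilde p+l},\qquad
\hat d_l\Leftarrow\sum_ic_i\,d^{(i-1)\tilde p+l}
\]
for $1\le l\le\tilde p$. The index $l=0$ is reserved for the query, with $y^0_0=x^0$.

\subsection{Feedforward Propagation Module}
For $1\le j\le L$ and $0\le l\le\tilde p$, let
\[
u^j_l\Leftarrow W_j\tbinom{y^{j-1}_l}{1},\qquad z^j_l\Leftarrow u^j_l.
\]
Each neuron has three further species. With indices omitted,
\begin{equation}\label{eq:neuron}
\begin{split}
\dot a&=a(2+u^++z^--a-b)+q_C(1+b-a),\\
\dot b&=b(2+u^-+z^+-a-b)+q_C(1+a-b),\\
\dot y&=a(1-y)-by.
\end{split}
\end{equation}
For $n=a+b$ and $r=a/n$, differentiation gives
\begin{equation}\label{eq:ratio}
\begin{split}
\dot r&=r(1-r)\dot z+q_C(1+1/n)(1-2r),\\
\dot y&=n(r-y).
\end{split}
\end{equation}
When $q_C=0$, the quantity $\ln\frac r{1-r}-z$ is conserved. One calibration at $z=0$, $r=\frac12$ thus gives $r=f(z)$ for all iterations of a round, whatever the sign of $z$.

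\subsection{Judgment Module}
Write $e_l=y^L_l-\hat d_l$ for $1\le l\le\tilde p$. The stopping test is one switch, with two signals for each error entry:
\[
q_J=\mathsf S\big((\vartheta-e_{il},\ \vartheta+e_{il})_{i,l}\big).
\]
Its verdict is stored in a flag $\psi$:
\[
q_F=\mathsf S(\im\zeta-\tfrac12),\qquad
\dot\psi=q_F(q_J-\psi)-q_L\psi.
\]

\subsection{Learning Module}
Let $\tilde W_j$ be $W_j$ without its bias column, and put $e^L_l=e_l$. Backpropagation is the cascade
\begin{gather*}
s^j_l\Leftarrow y^j_l\odot(1-y^j_l),\qquad \Delta^j_l\Leftarrow s^j_l\odot e^j_l,\\
e^j_l\Leftarrow\tilde W_{j+1}^\top\Delta^{j+1}_l\quad(j<L),\\
\Gamma_j\Leftarrow\sum_{l=1}^{\tilde p}\Delta^j_l\tbinom{y^{j-1}_l}{1}^{\!\top},\qquad G_j\Leftarrow\eta\Gamma_j.
\end{gather*}
The proposed next state is $U=(W-G,\Pi c,\vartheta+\beta)$. The registers obey
\begin{equation}\label{eq:reg}
\begin{split}
\dot X'&=q_A(U-X')+q_L(X^0-X'),\\
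\dot X&=q_B(X'-X)+q_L(X^0-X)-q_CX,
\end{split}
\end{equation}
where $q_A=\mathsf S(\im\zeta-\frac12,\ \frac12-q_J)$ and $q_B=\mathsf S(-\im\zeta-\frac12)$.

\subsection{Pacing and Output Module}
Too few iterations per round leave the training unfinished, while too many leave each iteration too little time to be accurate. The circuit therefore inspects the flag early in each run, and raises the number of iterations if training has not yet stopped:
\begin{equation}\label{eq:pace}
\begin{gathered}
q_S=\mathsf S(\xi_6,-\xi_7,\tfrac12-\psi),\qquad \dot\nu=q_S(\alpha-\nu)-\nu,\\
\dot\omega=\omega\big(\tfrac15\nu-\tfrac{321}{320}\alpha\big)+\tfrac1{160}\alpha^2.
\end{gathered}
\end{equation}
Finally, the output $o$ follows
\[
\dot o=q_O\big((W,y^L_0)-o\big).
\]

The comparator variables, the neuron variables $a,b,y$, and $\alpha,\mu,\delta,\nu,\omega,\psi$ are single species. Each divides the negative terms of its equation. The other variables are dual rail. Every equation has degree at most two, so we obtain a bimolecular MAS, denoted by $\mathscr M$. Counting monomials shows that it has $O(\tilde pP+p(n_0+n_L))$ species and reactions. Its reactions and rate constants depend only on the architecture.

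\section{Convergence Analysis of the Complete Reaction System}\label{sec:analysis}
We analyze the clock first, then one forward and backward pass, and finally the training loop.

\begin{definition}[Admissible State]
A nonnegative state of $\mathscr M$ is \emph{admissible} if $\alpha$, $\delta$ and $\xi$ are nonzero.
\end{definition}

Fix an input and an admissible initial state. Shift time so that $\alpha(t)=1/t$. The letters $C,K$ denote constants that may change between occurrences. They may depend on the architecture, the input and the initial state, but never on the round or the iteration index.

\subsection{Clock and Switches}
Put $N=t\omega$ and $\Lambda=-\ln\delta$.

\begin{lemma}\label{lem:apriori}
The solution exists for all forward time and is $O(t^K)$. It is bounded if $X$ is bounded. The comparator outputs, the $y^j_l$ and $\zeta$ are always bounded. For large $t$, every neuron has $a+b\ge1$, and
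\begin{equation}\label{eq:est}
\begin{gathered}
t\nu\le1,\qquad N\ge1,\qquad |t\dot N/N|\le\tfrac14,\\
\kappa/3\le\Lambda\omega\le3\kappa,\qquad 0\le t\dot\Lambda/\Lambda\le6.
\end{gathered}
\end{equation}
\end{lemma}

The argument of $\xi$ is $64\ln t$ plus a constant. In round $k$, let $T_j$ be the time at which it equals $2\pi k+\pi j/8$. Then $T_{j+1}=e^\sigma T_j$ with $\sigma=\pi/512$. Set $T=T_{-1}$, $\lambda=\Lambda(T)$ and $J=[T,T_{17}]$. All statements below concern sufficiently large $k$. Since $e^{108\sigma}<2$, the estimates \eqref{eq:est} give, on $J$,
\begin{equation}\label{eq:scales}
\begin{gathered}
e^{-2\lambda}\le\delta\le e^{-\lambda},\qquad \omega\lambda\le3\kappa,\qquad N\le CT^{1/4},\\
T^{3/4}/C\le\lambda\le\sigma T/200.
\end{gathered}
\end{equation}
In particular, every sector lasts at least $200\lambda$. The value of $\lambda$ in the next round lies in $[\lambda,2\lambda]$.

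A quantity is \emph{negligible} if it is $O(T^Ke^{-\lambda})$. A gate $q$ is \emph{off} when $q$ is negligible, and \emph{on} when $q-1$ is negligible.

\begin{lemma}\label{lem:switch}
Let $q=\mathsf S(v_1,\dots,v_n)$ and $[t_1,t_2]\subset J$. If all $v_i\ge T^{-1/3}$ on $[t_1,t_2]$, then $q$ is on during $[t_1+7\lambda,t_2]$. If one fixed $v_i\le-T^{-1/3}$ on $[t_1,t_2]$, then $q$ is off during $[t_1+7\lambda,t_2]$.

In particular, in $[T+8\lambda,T_{17}]$ a window gate $\mathsf S(\xi_i,-\xi_j)$ is on inside the windows $[T_i,T_j]$ of the successive rounds and off outside them, except within $8\lambda$ of their endpoints.
\end{lemma}

\subsection{Feedforward and Backpropagation Modules}
From now on we assume one of the following:
\begin{itemize}
\item[(a)] training is tie-free and $M<\infty$;
\item[(b)] $\beta=0$ and $\vartheta^0<0$, so that $M=\infty$, and $W^m$ converges to some $W^\infty$.
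\end{itemize}
In both cases $B=1+\sup_{m\le M}\|X^m\|$ is finite. Calibration ends at $t_c=T_2+8\lambda$. The run starts at $t_r=T_5+8\lambda$ and ends at $t_e=T_{16}-8\lambda$. Let $\phi(t)=\int_{t_r}^t\omega$ for $t\ge t_r$, and $\phi=0$ before $t_r$.

The \emph{exact values} at a register state $\bar X$ are obtained by putting $X=\bar X$, reading every $\Leftarrow$ as an equality, and putting $y=f(z)$ in every neuron. By the chain rule, the exact value of $U$ at $X^m$ is $X^{m+1}$.

\begin{proposition}\label{prop:pass}
The following hold in every sufficiently late round.
\begin{enumerate}
\item $|\zeta-e^{\ii\phi}|\le\frac1{10}$ on $[T_0+9\lambda,t_e]$, and $q_A,q_B,q_F$ are off on $[T_0+16\lambda,t_r]$.
\item $\|X\|\le B$ on $[t_c,t_r]$, and $X-X^0$, $X'-X^0$, $\psi$ are negligible at $t_r$.
\item Let $t_c\le t_1\le t_2\le t_e$ and $\|\bar X\|\le B$. Suppose that $\|X\|\le B$ on $[t_c,t_2]$ and $\|X-\bar X\|\le E\le1$ on $[t_1,t_2]$. On $[t_1+\lambda,t_2]$, every filter and neuron output then differs from its exact value at $\bar X$ by at most $CE$ plus a negligible term. For the query, only the weight part of $X-\bar X$ needs to be at most $E$.
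\end{enumerate}
\end{proposition}

The waiting time $\lambda$ in part 3) is the same for every depth. Depth affects only the constants and the power of $T$.

\subsection{Training Loop}
Let $\tau_m\ge t_r$ be the time at which $\phi=2\pi m$.

\begin{proposition}\label{prop:track}
The register $X$ is bounded for all time. In every sufficiently late round, the following hold at times in $[t_r,t_e]$.
\begin{enumerate}
\item For $m<M$, both registers are within $e^{-\lambda/4}$ of the segment $[X^m,X^{m+1}]$ during $[\tau_m,\tau_{m+1}]$, and $\psi$ is negligible there.
\item If $M<\infty$, both registers are within $e^{-\lambda/4}$ of $X^M$ after $\tau_M$, and $1-\psi$ is negligible after $\tau_{M+1}$.
\end{enumerate}
\end{proposition}

The number of iterations per sector in round $k$ is about $H_k=\sigma N(T_0)/(2\pi)=N(T_0)/1024$. The pacing module brings it to the order of $M$.

\begin{proposition}\label{prop:pace}
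In case (a), all sufficiently late rounds satisfy $M/2.3\le H_k\le2.1(M+1)$ and $\tau_M\le T_{12}$. In case (b), $\phi(T_{12})\to\infty$ as $k\to\infty$.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $\gamma>0$ such that, for every architecture, the bimolecular MAS $\mathscr M$ has the following properties from every admissible initial state.
\begin{itemize}
\item[(a)] If training is tie-free and stops at iteration $M<\infty$, then all concentrations are bounded and
\[
\big\|o(t)-\big(W^M,\mathcal F(W^M,x^0)\big)\big\|\le Ce^{-\gamma t/(M+1)}.
\]
\item[(b)] If $\beta=0$, $\vartheta^0<0$ and $W^m\to W^\infty$, then all concentrations are bounded and $o(t)\to(W^\infty,\mathcal F(W^\infty,x^0))$.
\end{itemize}
The constant $C$ may depend on the architecture, the input and the initial state.
\end{theorem}

\begin{remark}
By Remark \ref{rem:stop}, part (a) yields any prescribed iterate, with no assumption on the data or the learning rate. The cases $M=0$ and $M=1$ give the computations of \cite[Theorems 3 and 7]{part1}, now for a closed system and at a rate independent of the input and the depth. The iteration \eqref{eq:gd} need not be stable. In (b), the circuit finds the same limit as MBGD even when the minimizers form a continuum.
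\end{remark}

\subsection{Necessity of Exceptional Initial States}
If all weights vanish except one output bias $w\ge0$, the corresponding prediction is $f(w)$. This simplest instance already forces exceptional initial states. The next result carries the algebraic obstruction of \cite{hf} from equilibria to arbitrary limit sets.

\begin{theorem}\label{thm:nec}
Let $\dot x=V(w,x)$ be a MAS of any molecularity with a catalyst of concentration $w$, and let $o$ be an affine function of $x$. Let $\mathcal P$ be the nonnegative orthant or a stoichiometric compatibility class. For all but countably many $w\ge0$ the following holds. If a bounded solution in $\mathcal P$ satisfies $o\to f(w)$, then every neighborhood in $\mathcal P$ of each of its limit points contains a state from which $o$ stays constant at a value different from $f(w)$.
\end{theorem}

Hence no MAS with bounded solutions is exact from all nonnegative states. Nor can a design be exact throughout a neighborhood of an equilibrium, a periodic orbit or any other compact invariant set, for an interval of inputs. In $\mathscr M$ we have $\alpha,\delta\to0$, so every limit point is inadmissible, as the theorem requires.

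\section{Application to Binary Classification of Logic Gates}\label{sec:app}
The examples ``OR'' and ``XOR'' of \cite{part1} use widths $(2,2,1)$, $p=4$, $\tilde p=2$, $\eta=0.9$, $\vartheta^0=0.5$ and $\beta=0$. One system $\mathscr M$ serves both. For any $W^0$ from which training stops without a tie, Theorem \ref{thm:main} gives exponential convergence to the terminal weights.

The two data sets differ only in the label of $(1,1)$. Suppose that this catalyst is changed while the circuit runs. The state at that moment is admissible, since $\alpha,\delta,\xi$ never vanish in finite time. If the new training also stops without a tie, the output therefore converges to its exact result, with no other intervention. The same argument covers any finite sequence of disturbances that leave the state admissible.

\section{Conclusion}
We have extended exponential convergence from the modules of a biochemical neural network to the complete training system. The limiting error is zero, the initial state is almost arbitrary, and the guaranteed rate depends only on the number of iterations.

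The result is asymptotic and concerns deterministic kinetics with exact rate constants. The proof gives $\gamma=10^{-10}$, which we have not optimized, and no uniform bound on $C$. Since some concentrations tend to zero, finite molecule numbers would limit the attainable precision. We do not know whether the factor $1/(M+1)$ is necessary when concentrations are bounded independently of $M$.

\section*{Appendix}
This appendix proves the results in the order of their statement. Derivatives of maxima and absolute values are upper right derivatives.

\pf{Lemma \ref{lem:rail}}
Let $D=\max_i\min(x_i^+,x_i^-)$. Every rail is at most $D+R$. If $D\ge R$, every species in $Q_i^\pm$ is at most $2D$, so $Q_i^\pm<k_aD^2$. At an index attaining the maximum, both derivatives in \eqref{eq:rail} are then negative. Hence $D\le\max(R_0,R)$. \qed

\pf{Lemma \ref{lem:apriori}}
We first work on the maximal interval of existence. Each comparator output, each neuron output and $|\zeta|$ is at most the larger of $1$ and its initial value. Also $|\xi|$ is constant, and $\psi,\nu,\delta$ are bounded. The equations for $\omega$ and then $\mu$ are linear, so these variables cannot blow up in finite time.

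By \eqref{eq:reg}, $\max(\|c\|,\|c'\|,1)$ does not increase. Thus $y^0_l$, $\hat d_l$ and $e_l$ are bounded. Likewise, $\vartheta$ and $\vartheta'$ grow at most linearly, and
\[
\frac d{dt}\max\big(\|W_j\|,\|W_j'\|,\|W_j^0\|\big)\le q_A\|G_j\|.
\]
The cascade producing $G_j$ is driven only by bounded variables and by $W_{j+1},\dots,W_L$. Filters and products preserve polynomial growth. Downward induction on $j$ therefore gives polynomial bounds for both registers, all filters and $o$.

Lemma \ref{lem:rail} bounds the rails in terms of these quantities and $\sup\omega$. The negative quadratic terms in \eqref{eq:cmp} and \eqref{eq:neuron} then bound $g_\pm$ and $a+b$, linearly in the suprema of their signals and of the rails. So the solution is global. Once $\omega,\mu$ are shown to be bounded, it is $O(t^K)$. If $X$ is bounded, so are the filters, then $X'$ and $o$, and by the same argument all species.

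After the initial time $q_C>0$, because $\delta>0$. The inequality $\dot n\ge n(2-n)+2q_C$ for $n=a+b$ gives $n\ge1$ eventually.

It remains to treat the clock. With $\tilde\nu=t\nu$,
\begin{equation}\label{eq:N}
\begin{split}
\dot{\tilde\nu}&=q_S(1-\tilde\nu)-(1-1/t)\tilde\nu,\\
t\dot N&=N\big(\tfrac15\tilde\nu-\tfrac1{320}\big)+\tfrac1{160}.
\end{split}
\end{equation}
If $t\ge2$ and $\tilde\nu\ge1$, the first derivative is at most $-\frac12$. If $N\le1$, then $t\dot N\ge\frac1{320}$. Hence eventually $\tilde\nu\le1$ and $N\ge1$, and then $|t\dot N/N|\le\frac14$. In particular $\omega\to0$. Next,
\[
t\frac d{dt}(\mu N)=N(1-\mu N)+\mu N\,\frac{t\dot N}N.
\]
This is at most $-\frac12$ when $\mu N\ge2$, and at least $\frac38$ when $\mu N\le\frac12$. So eventually $\mu N\in[\frac12,2]$, and $\mu$ is bounded. We have $\dot\Lambda=\kappa\mu$ and $\frac d{dt}\omega^{-1}=(1-t\dot N/N)/N$. The ratio of these derivatives eventually lies in $[2\kappa/5,8\kappa/3]$. Since $\omega^{-1}\to\infty$, integration gives $\kappa/3\le\Lambda\omega\le3\kappa$ for large $t$. Finally, $t\dot\Lambda\le2\kappa/\omega\le6\Lambda$. \qed

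\pf{Lemma \ref{lem:switch}}
Consider \eqref{eq:cmp} on $[t_1,t_2]$ with $v\ge\rho$ and $\bar s^2\le s\le\bar s$, where $0<\rho\le1$ and $0<\bar s\le\frac12$. Put $\tau=\rho^{-1}\ln(1/\bar s)$.

From $\dot g_-\le1-g_-^2$ we get $g_-(t_1+1)\le2$, whatever its initial value. Then $\dot g_-\le-\rho g_-+\bar s$ gives $g_-\le3\bar s/\rho$ after $t_1+1+\tau$. While $g_+\le\rho/2$ we have $\dot g_+\ge\rho g_+/2+\bar s^2$. Hence $g_+\ge\rho/2$ after $t_1+4\tau$. Since $h$ is bounded and
\[
\frac d{dt}(1-h)=-g_+(1-h)+g_-h,
\]
we obtain $|1-h|\le C\bar s/\rho^2$ after $t_1+1+6\tau$. If $v\le-\rho$, the symmetric argument gives $h\le C\bar s/\rho^2$.

In the first stage of the switch, take $\bar s=1/T$ and $\rho=T^{-1/3}$. The error is $O(T^{-1/3})$ after a delay $O(T^{1/3}\ln T)=o(\lambda)$. As all comparator outputs are nonnegative, the signal of the second stage is then at least $1$ in the first case and at most $-1$ in the second. Apply the estimate again with $\bar s=e^{-\lambda}$ and $\rho=1$. The total delay is $6\lambda+o(\lambda)$.

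At distance at least $\lambda$ from its zeros, $|\xi_j|\ge\lambda/(CT)\ge T^{-1/3}$. Both $\xi_i$ and $-\xi_j$ are positive inside the window. The two half-turns on which they are negative cover its complement and overlap by at least one sector. This gives the last assertion. \qed

\medskip
The next proofs use one elementary estimate. Let $\dot x=q(v-x)+\varrho$, where $q\ge0$ and $v(t)$ lies in a closed convex set $\mathcal K$. Variation of constants gives
\begin{equation}\label{eq:latch}
\dist(x(t),\mathcal K)\le e^{-\int_{t_1}^tq}\dist(x(t_1),\mathcal K)+\int_{t_1}^t\|\varrho\|.
\end{equation}
All variables are $O(T^K)$ on $J$. Thus terms multiplied by a gate that is off may be put into $\varrho$, and their integral over $J$ is negligible. If $q$ is on for a time $2\lambda$, the first term is negligible too.

\pf{Proposition \ref{prop:pass}}
1) By \eqref{eq:clock}, $\frac d{dt}|\zeta-1|\le-q_P|\zeta-1|+\omega$. So $|\zeta-1|=o(1)$ on $[T_0+9\lambda,T_5-8\lambda]$. Until $t_r$ it can increase by at most $48\kappa$, by \eqref{eq:scales}. On $[t_r,t_e]$ the gate $q_P$ is off, and $\zeta e^{-\ii\phi}$ changes negligibly. The claim about the gates follows from Lemma \ref{lem:switch}.

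2) The gate $q_C$ is on during $[T_1+8\lambda,T_2-8\lambda]$, while $q_B,q_L$ are off from $T_1$ to $T_3-8\lambda$. By \eqref{eq:latch}, $X$ is negligible on $[T_1+10\lambda,T_3-8\lambda]$. The load window then brings $X,X'$ to $X^0$ and $\psi$ to $0$, up to negligible errors. During loading, $X$ stays within negligible distance of the segment $[0,X^0]$. Afterwards all gates acting on these variables are off until $t_r$.

3) Since $X$ is negligible on the interval just found, every $u$ and $z$ is negligible on $[T_1+12\lambda,t_c]$, and so is $\dot z=u-z$. Apply \eqref{eq:latch} to \eqref{eq:ratio} with $\mathcal K=\{\frac12\}$. It shows that $r(t_c)-\frac12$ is negligible.

On $[t_c,t_2]$ we have $\|X\|\le B$, and all $y^j_l$ are bounded. Hence $|u|,|z|\le C$ there. Put $D=\ln\frac r{1-r}-z$, which is negligible at $t_c$. As long as $|D|\le1$, we have $r(1-r)\ge1/C$, and \eqref{eq:ratio} gives $|\dot D|\le Cq_C$. The gate $q_C$ is off on $[t_c,t_e]$. Thus $|D|$ never reaches $1$, and $r-f(z)$ is negligible on $[t_c,t_2]$.

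Put $\chi(t)=e^{-(t-t_1)}+e^{-\lambda}$. Say that a quantity $v$ with exact value $\bar v$ \emph{settles} if
\[
|v-\bar v|\le CE+T^K\chi(t)\quad\text{on }[t_1,t_2].
\]
The entries of $X$ settle. Sums and products of settling quantities settle, because the exact values are bounded, $E\le1$ and $\chi\le2$. If $z$ settles, so does $r$, with exact value $f(\bar z)$.

Now let $\dot v=n(Q-v)$, where $Q$ settles to $\bar v$ and $1\le n\le T^K$. The excess $S=\max(|v-\bar v|-CE,0)$ satisfies $\dot S\le-S+T^{2K}\chi$. Since $S(t_1)$ and $t-t_1$ are polynomially bounded in $T$, the variable $v$ settles. This covers all filters and, by \eqref{eq:ratio}, all neuron outputs. Given $X$, their dependence graph is finite and acyclic, so all of them settle by induction. After $t_1+\lambda$, the term $T^K\chi$ is negligible. The cascade for the query involves only the weight part of $X$. \qed

\pf{Proposition \ref{prop:track}}
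In a time $16\lambda$ the phase $\phi$ advances by less than $10^{-3}$. Note that $\sin0.4<0.39$ and $\sin0.8>0.7$. Proposition \ref{prop:pass} and Lemma \ref{lem:switch} thus give the following schedule on $[t_r,t_e]$, with phases taken modulo $2\pi$.
\begin{itemize}
\item $q_A,q_F$ are off unless $\phi\in[0.4,3]$, and $q_F$ is on for $\phi\in[1,2]$.
\item $q_B$ is off unless $\phi-\pi\in[0.4,3]$, and on for $\phi-\pi\in[1,2]$.
\item $q_C,q_L$ are off.
\end{itemize}
A phase interval of length $1$ lasts longer than $2\lambda$. In the next two steps, all time intervals are truncated at $t_e$.

\emph{Iterations before stopping.} Let $E_m=A^me^{-\lambda/2}$, where the constant $A\ge2$ is chosen below. A run contains $O(T^{1/4})=o(\lambda)$ turns. For any fixed $A$, late rounds therefore have $E_{m+1}\le e^{-\lambda/4}$ whenever $\tau_m\le t_e$.

We show by induction on $m\le M$ that both registers are within $E_m$ of $X^m$ at $\tau_m$, and that $\|X\|\le B$ on $[t_c,\tau_m]$. For $m=0$ this is Proposition \ref{prop:pass}.

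Let $m<M$. During the first half-turn $q_B$ is off, so $\|X-X^m\|\le2E_m$. From $\tau_m+\lambda$ to the end of this half-turn, Proposition \ref{prop:pass} gives $\|U-X^{m+1}\|\le CE_m$. The signals of $q_J$ are also within $CE_m$ of their exact values. In both cases (a) and (b), the numbers $R^m-\vartheta^m$ with $m<M$ have a positive lower bound. Hence one fixed signal of $q_J$ is below $-T^{-1/3}$, and $q_J$ is off from $\tau_m+8\lambda$ to the end of the half-turn. Consequently $q_A$ is on for $\phi\in[1,2]$.

By \eqref{eq:latch}, $X'$ stays within $CE_m$ of $[X^m,X^{m+1}]$ and ends the half-turn within $CE_m$ of $X^{m+1}$. In the second half-turn $q_A$ is off, so $X'$ changes negligibly. Applying \eqref{eq:latch} to $X$ gives the same two conclusions for $X$. The constants here depend neither on $m$ nor on $A$. Taking $A$ larger than all of them completes the induction.

At each time of these turns, $q_F$ or $q_J$ is off. So $\psi$ remains negligible.

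\emph{After stopping.} Let $M<\infty$. Consider the maximal interval starting at $\tau_M$ on which both registers are within $2E_M$ of $X^M$. Since $R^M<\vartheta^M$, on this interval $q_J$ is on after $\tau_M+8\lambda$. Hence $q_A$ is off after $\tau_M+15\lambda$, and before that it is off by the schedule. So $X'$ changes negligibly. By \eqref{eq:latch}, both registers stay within $\frac32E_M$ of $X^M$, and the interval extends to $t_e$.

On this interval $q_F(q_J-1)$ is negligible, and $q_F$ is on for longer than $2\lambda$ before $\tau_{M+1}$. This proves the claim about $1-\psi$.

\emph{Boundedness.} We have shown that $\|X\|\le B$ on $[t_c,t_e]$ and $\|X'(t_e)\|\le B$. Let $I=[t_e,T_{16}+32\lambda]$, on which $q_C,q_L$ are off. After $t_r$ we have $|\zeta|\le2$, and
\[
\frac d{dt}\im\zeta=\omega\operatorname{Re}\zeta-q_P\im\zeta.
\]
If $\im\zeta\ge0$ at $t_e-7\lambda$, then $\im\zeta\ge-282\kappa$ for the next $47\lambda$ time units. In that case $q_B$ is off on $I$, and $X$ changes negligibly. Otherwise $q_A$ is off on $I$ by symmetry. Then $X'$ changes negligibly, and \eqref{eq:latch} gives $\|X\|\le B+1$ on $I$.

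From the end of $I$ to the time $t_c$ of the next round, $q_B$ and $q_L$ are off, by Proposition \ref{prop:pass} and Lemma \ref{lem:switch} for that round. So $\|X\|$ increases negligibly. Thus $\|X\|\le B+2$ at all late times. \qed

\pf{Proposition \ref{prop:pace}}
On $J$, the value of $N$ is within a factor $e^{17\sigma/4}<1.03$ of $N(T_0)$. Also $\ln(t_r/T_5)\le\sigma/25$. Since $d\phi=N\,d\ln t$, for $6\le j\le15$ we have
\begin{equation}\label{eq:count}
0.9(j-5)H_k\le\frac{\phi(T_j)}{2\pi}\le1.1(j-5)H_k.
\end{equation}
By \eqref{eq:N},
\[
\ln\frac{H_{k+1}}{H_k}=\int_{T_0}^{T_{16}}\Big(\frac{\tilde\nu}5-\frac1{320}+\frac1{160N}\Big)\frac{dt}t.
\]

Suppose that $H_k\le M/2.2$, which always holds in case (b). Then $\phi(T_7)\le2\pi M$, so $\psi$ is negligible on $[t_r,T_7]$. Therefore $q_S$ is on during $[T_6+8\lambda,T_7-8\lambda]$. By \eqref{eq:N}, $\tilde\nu\ge\frac12-o(1)$ on $[T_6+9\lambda,T_7-8\lambda]$. This interval has logarithmic length at least $0.9\sigma$. The integral is thus at least $(0.09-0.05-o(1))\sigma\ge\sigma/50$.

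Suppose instead that $H_k\ge2(M+1)$. Then \eqref{eq:count} gives $\tau_{M+1}\le T_6-15\lambda$. The signal $\frac12-\psi$ keeps $q_S$ off on $[T_6-8\lambda,T_7+8\lambda]$, and the window signals keep it off in the rest of the round. Hence the term $\tilde\nu/5$ contributes $o(1)$. Since $N\ge4$ in this round, the integral is at most $-16\sigma/640+o(1)\le-\sigma/50$.

In every late round, $H_k$ changes by a factor of at most $1.03$ in either direction. In case (a), it therefore eventually stays in $[M/2.3,\,2.1(M+1)]$. Then \eqref{eq:count} gives $\phi(T_{12})\ge2\pi M$. In case (b), $H_k\to\infty$, and so $\phi(T_{12})\to\infty$. \qed

\pf{Theorem \ref{thm:main}}
Boundedness follows from Proposition \ref{prop:track} and Lemma \ref{lem:apriori}. In case (a), put $W^*=W^M$ and $\varepsilon_k=e^{-\lambda/4}$. In case (b), put $W^*=W^\infty$ and
\[
\varepsilon_k=e^{-\lambda/4}+\sup_{m\ge\lfloor\phi(T_{12})/2\pi\rfloor}\|W^m-W^\infty\|.
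\]
By Propositions \ref{prop:track} and \ref{prop:pace}, $\varepsilon_k\to0$ and $\|W-W^*\|\le\varepsilon_k$ on $[T_{12},T_{15}]$. Let $o^*=(W^*,\mathcal F(W^*,x^0))$. By Proposition \ref{prop:pass}, $(W,y^L_0)$ is within $C\varepsilon_k$ of $o^*$ on $[T_{12}+\lambda,T_{15}]$.

The gate $q_O$ is on for longer than $2\lambda$ in this interval. It is off from $T_{15}$ until the corresponding interval of the next round. Two applications of \eqref{eq:latch} give $\|o(T_{15})-o^*\|\le C\varepsilon_k$ and then
\[
\|o(t)-o^*\|\le C(\varepsilon_k+\varepsilon_{k+1}),\qquad T_{15}\le t\le T_{31}.
\]
These intervals cover all late times, which proves (b).

In case (a), $\varepsilon_{k+1}\le\varepsilon_k$. Proposition \ref{prop:pace} gives $N(T)\le2215(M+1)$, and $t\le e^{32\sigma}T\le1.22\,T$ on the interval above. By \eqref{eq:est},
\[
\frac\lambda4\ge\frac{\kappa T}{12N(T)}\ge\frac{10^{-10}\,t}{M+1}.
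\]
Enlarging $C$ covers the initial time interval and the shift of time. \qed

\pf{Theorem \ref{thm:nec}}
Let $\mathcal L$ be differentiation along $V$, and let
\[
Z=\{(w,x):\mathcal L^jo(w,x)=0\text{ for all }j\ge1\}.
\]
By Hilbert's basis theorem, $Z$ is an algebraic set. Solutions are analytic in time, so its fiber $Z_w$ consists exactly of the states from which $o$ stays constant.

Let $\mathcal U$ be an open ball with rational center and radius. Consider the set of $w$ for which $o$ takes exactly one value on $Z_w\cap\mathcal U\cap\mathcal P$, and call that value $g_{\mathcal U}(w)$. By the Tarski--Seidenberg theorem, $g_{\mathcal U}$ is a semialgebraic function. Hence $Q(w,g_{\mathcal U}(w))=0$ on its domain for some nonzero polynomial $Q$. The analytic function $Q(w,f(w))$ is not identically zero, because $e^{-w}$ is not an algebraic function. So $g_{\mathcal U}(w)=f(w)$ for at most countably many $w$. Discard these values for each of the countably many balls.

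Take a remaining $w$ and a limit point $\bar x$ of a bounded solution in $\mathcal P$ with $o\to f(w)$. The limit set is invariant, and $o=f(w)$ on it. Thus $\bar x\in Z_w\cap\mathcal P$. If a rational ball $\mathcal U$ contains $\bar x$, then $o$ takes the value $f(w)$ on $Z_w\cap\mathcal U\cap\mathcal P$. As $w$ was not discarded, it also takes another value there. A state with that value has the required property. \qed

\end{document}
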